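# Distributed Strongly Convex Stochastic Optimization Without a Common Clock: Optimal Communication Rates on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the mean square error (MSE) of distributed zeroth and first order stochastic optimization can decay with the communication cost $\mathcal C$, the expected number of time slots in which a node's radio is on. A link works only when both endpoints are awake. If local clocks may drift at rate $\delta>0$, the minimax MSE with noisy gradients on $N$ nodes is $\Theta(\sigma^2\delta\chi^2/(\mu^2N\mathcal C^2))$ for large $\mathcal C$. The constants are absolute, and $\chi$ is the value of an explicit convex program on the graph. With noisy function values and smoothness degree $p$, the rate is raised to the power $p/(p+1)$. The lower bounds cover all algorithms, messages and adaptive wake-up rules. We also solve the independent activation protocol of Sahu, Jakovetic, Bajovic and Kar. Their MSE-communication exponents $4/3$ and $8/9$ improve to $2$ and $4/3$, which are optimal. The centralized rate is lost at a sharp threshold set by edge connectivity, and the exact first order asymptotic risk is an exponential moment of first-passage percolation.

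## I. Introduction

Consider $N$ battery-powered agents that minimize a sum of strongly convex costs, each observing its own cost through noisy values or noisy gradients. An agent saves energy by switching its radio off, and it then neither sends nor receives. Two neighbors can talk only if they are awake together.

Sahu, Jakovetic, Bajovic and Kar [1] asked how fast the error can decay with the number $\mathcal C$ of activations per node, while the rate in oracle queries stays order-optimal. They let nodes wake independently with vanishing probabilities. Up to arbitrarily small losses in the exponent, they obtained MSE $\mathcal C^{-4/3}$ from gradients and $\mathcal C^{-8/9}$ from function values. They gave no lower bound.

Nodes with a perfect common clock can agree on meeting times, and $O(\log k)$ activations then suffice for $k$ iterations. We show that any positive clock drift raises this to $\Theta(\sqrt k)$. A polynomial tradeoff of the kind studied in [1] is then unavoidable, and we identify it on every graph.

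**Contributions.**

1. For drifting clocks, Theorem III.1 gives matching upper and lower bounds over all methods. They are tight simultaneously in the cost, the drift, the network size and the topology. In the first order case they are also tight in the noise level and curvature, and free of the dimension and condition number.
2. For the protocol of [1], Theorem III.2 gives the optimal exponents and the sharp threshold for order-optimal error.
3. For that protocol with gradients, Theorem III.3 gives the exact local asymptotic minimax risk.

One algorithm attains all the upper bounds.

**Brief literature review.** Three classes of work are relevant.

The first class reduces communication in optimization and estimation. The protocol of [1] originates in [2], which reaches exponents arbitrarily close to $2$ for linear estimation. There all local gradients vanish at the solution, which we do not assume. Deterministic sparse schedules appear in [3]. With synchronized rounds, [4] needs $O(\epsilon^{-1/2})$ rounds for accuracy $\epsilon$, and with a server [5] converges linearly in communications. These coordinated methods are not charged for finding a sleeping neighbor.

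The second class studies that search, for one-time synchronization of clocks offset by at most $W$ slots. On the complete graph the cost is $\Theta(\sqrt{W/N})$ per node [6], [7]. Deterministic algorithms need $\Omega(\sqrt W)$ on worst-case multi-hop graphs [7]. We borrow from this literature the count of pairs of wake-up times. Our lower bound must also handle nodes that resynchronize whenever they like, on the basis of their data, and it must be tight on each graph. Our schedule uses low-power listening [8] and forwarding to whichever neighbor is awake [9].

The third class concerns the centralized benchmarks. The zeroth order rate is due to Polyak and Tsybakov [10]. See [11] for its dimension dependence, which we do not track. The first order constant is that of Polyak and Juditsky [12].

Our algorithm combines aggregated Newton models [13], [14] with medians of means [15]. Minimum cuts are known to govern large deviations of random consensus [16], and the equivalence of exponential growth models with first-passage percolation is classical [17].

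**Paper organization.** Section II gives the model and the algorithm, and Section III the results. Section IV analyzes the algorithm for a general information flow. Sections V and VI treat drifting clocks and independent activation. Section VII concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $\mathbf e_l$ is the $l$-th coordinate vector. For node weights $b$ and a set $S$, we write $b(S)=\sum_{j\in S}b_j$.

## II. Model and the proposed algorithm

The nodes of a known connected graph $G=(V,E)$, with $|V|=N\ge2$, seek
$$\mathbf x^*=\arg\min_{\mathbf x\in\mathbb R^d}\sum_{i=1}^N f_i(\mathbf x).$$
Node $i$ has neighborhood $\Omega_i$, and $\bar\Omega_i=\Omega_i\cup\{i\}$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, $\mu\mathbf I\preceq\nabla^2f_i\preceq L\mathbf I$, and $\|\mathbf x^*\|\le R$. The constants $0<\mu<L$ and $R>0$ are known.

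Put $\mathbf H_i=\nabla^2f_i(\mathbf x^*)$ and $\mathbf H=\sum_i\mathbf H_i$. The function
$$\omega(r)=\max_i\sup_{\|\mathbf x-\mathbf x^*\|\le r}\|\nabla^2f_i(\mathbf x)-\mathbf H_i\|$$
tends to zero with $r$. The algorithm does not know it.

### A. Communication Scheme

Time is divided into slots $1,2,\dots$. In each of its iterations, a node queries its oracle and is either awake or asleep. Two neighbors that are awake in the same slot have a *contact* and exchange messages. A node without a contact receives nothing.

*Drifting clocks.* Let $\delta=1/D$ for an integer $D\ge25$. Node $i$ has a set $Z_i\subset\{D,D+1,\dots\}$ of *stalls*, any two at least $D$ apart. In slot $s$ it is executing iteration
$$n_i(s)=s-|Z_i\cap[1,s]|\in[(1-\delta)s,\,s].\tag{1}$$
An iteration therefore lasts one or two slots. The sets $Z_i$ are fixed in advance and unknown. Outside contacts, a node perceives time only by counting its iterations. It may decide when to wake from everything it has seen and from shared randomness.

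*Independent activation* [1]. There are no stalls. In iteration $k$ each node is awake with probability $\zeta_k$, independently of everything else.

The **communication cost** $\mathcal C_k$ is the expected number of awake slots among the first $k$, averaged over the nodes. Under independent activation, $\mathcal C_k=\sum_{s\le k}\zeta_s$, as in [1]. We write $\mathrm{MSE}_k$ for the largest mean square error of a node's current estimate after slot $k$.

### B. Zeroth Order Optimization

**Assumption A.** For an integer $p\ge2$, the $p$-th derivative of each $f_i$ is $M$-Lipschitz. A query at $\mathbf y$ returns $f_i(\mathbf y)$ plus zero-mean noise, whose variance is at most $\sigma^2$ when $\|\mathbf y\|\le R+2$.

Choose $\alpha_0,\dots,\alpha_p$ with $\sum_r\alpha_r(r/p)^n=\mathbb 1\{n=1\}$ for $n=0,\dots,p$. Write $\widehat f_i$ for an oracle answer. A *gradient sample* at $\mathbf y$ with width $h\le1$ is the vector with coordinates
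$$h^{-1}\sum_{r=0}^p\alpha_r\,\widehat f_i(\mathbf y+rh\,\mathbf e_l/p),\qquad l=1,\dots,d.$$
By Taylor's theorem its bias is $O(h^p)$, and its variance is $O(h^{-2})$. It uses $m=(p+1)d$ queries. Set
$$\gamma=\frac p{p+1},\qquad \mathcal E(n)=n^{-\gamma}.$$

### C. First Order Optimization

**Assumption B.** A query at $\mathbf y$ returns $\nabla f_i(\mathbf y)$ plus zero-mean noise with covariance $\boldsymbol\Sigma_i(\mathbf y)$, where $\operatorname{tr}\boldsymbol\Sigma_i(\mathbf y)\le\sigma^2$ when $\|\mathbf y\|\le R+2$.

A gradient sample is now a single answer, so $m=1$ and the width plays no role. Set
$$\gamma=1,\qquad \mathcal E(n)=\frac{\sigma^2}{\mu^2n}.$$

For both oracles, $\mathcal E(n)$ is the centralized minimax rate with $n$ queries. Each query uses fresh randomness. The noise law may depend on the node and the point, so its variance may grow with $\|\mathbf y\|^2$ as in [1].

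A *method* is any randomized procedure in which each node makes at most $q(k)$ queries in its first $k$ iterations. Here $q$ is a fixed nondecreasing function with $q(0)=0$ and $q(k)=(m+o(1))k$. Memory, computation and message length are unrestricted.

### D. The Algorithm

Node $i$ keeps a pilot $\mathbf z_i$ and an estimate $\mathbf x_i$, both initially zero. The pilot converges globally and confines the faster Newton iteration. Let $\Pi$ be the projection onto $\{\|\mathbf x\|\le R\}$, and let $r_t=1/\log(t+2)$. Iteration $t\ge1$ has three steps.

**Step 1 (only if $t$ is a power of two).** Put $\mathbf z=\mathbf z_i(t-1)$ and $\eta=t^{-1/32}$. At each of the points $\mathbf z,\mathbf z+\eta\mathbf e_1,\dots,\mathbf z+\eta\mathbf e_d$, draw $\lceil t^{1/4}\rceil$ groups of $\lceil t^{1/4}\rceil$ gradient samples of width $t^{-1/16}$. Let $\widehat{\mathbf g}(\cdot)$ be the coordinatewise median of the group means.

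Set $\mathbf a_i=\mathbf z-\widehat{\mathbf g}(\mathbf z)/L$. Form the matrix with columns $(\widehat{\mathbf g}(\mathbf z+\eta\mathbf e_l)-\widehat{\mathbf g}(\mathbf z))/\eta$. Let $\widehat{\mathbf H}_i$ be its Frobenius projection onto the symmetric matrices with spectrum in $[\mu,L]$. In other iterations, $\mathbf a_i$ and $\widehat{\mathbf H}_i$ keep their values.

**Step 2.** Let $\mathbf y_i(t)$ be the projection of $\mathbf x_i(t-1)$ onto the ball with center $\mathbf z_i(t-1)$ and radius $r_t$. Draw a gradient sample $\mathbf g_i(t)$ there, with width $h_t=(Nt)^{-1/(2p+2)}$. Let $\bar{\mathbf y}_i(t)$ and $\bar{\mathbf g}_i(t)$ be the averages over iterations $1,\dots,t$. The node's *record* with stamp $t$ is
$$\big(t,\ \mathbf a_i(t),\ \widehat{\mathbf H}_i(t),\ \bar{\mathbf y}_i(t),\ \bar{\mathbf g}_i(t)\big).$$

**Step 3.** After any exchange of messages, use one record from each node $j$ to compute
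$$\mathbf z_i(t)=\Pi\Big(\frac1N\sum_j\mathbf a_j\Big),\qquad 
\mathbf x_i(t)=\Pi\Big(\big(\textstyle\sum_j\widehat{\mathbf H}_j\big)^{-1}\sum_j(\widehat{\mathbf H}_j\bar{\mathbf y}_j-\bar{\mathbf g}_j)\Big).\tag{2}$$
If a record is missing, set both vectors to zero. Let $\tau_{ij}(t)\le t$ be the stamp of the record of $j$ that is used, with $\tau_{ij}(t)=0$ if it is missing.

The algorithm makes $mk+O(\sqrt k)$ queries in $k$ iterations. Under independent activation, nodes in contact exchange their tables of records and keep the newest record of each node. Under drifting clocks, they follow the schedule of Section V-A.

## III. Convergence rates: Main results and their interpretation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that are absolute in the first order case and depend only on $(d,p,\mu,L,M,\sigma)$ in the zeroth order case. **They never depend on the graph or the drift.**

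The symbols $K$, $O(\cdot)$, $o(\cdot)$ and the phrase "for large $k$" may depend on all model parameters and on $\omega$. The upper bounds in Theorems III.1 and III.2 are uniform over clocks and over instances with a common modulus $\omega$. The hard instances in the lower bounds do have a common modulus.

### A. Main Results: Drifting Clocks

Define
$$\chi=\chi(G)=\max\Big\{\frac1N\sum_iw_i:\ \sum_{i\in\bar\Omega_j}w_i^2\le1\ \text{ for all }j\in V\Big\}.\tag{3}$$

**Theorem III.1.** Let Assumption 1 and either Assumption A or B hold.

1) For every instance, all clocks and all large $k$, the proposed algorithm satisfies
$$\mathcal C_k\lesssim\chi\sqrt{\delta k},\qquad \mathrm{MSE}_k\lesssim\mathcal E(Nk)\lesssim\mathcal E\Big(\frac{N\mathcal C_k^2}{\delta\chi^2}\Big).$$
This remains true if a contact carries only one real number in each direction.

2) Let $\mathcal C$ be sufficiently large and let $k$ be arbitrary. If a method has $\mathcal C_k\le\mathcal C$ for all instances and clocks, then for some instance and clocks
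$$\mathrm{MSE}_k\gtrsim\mathcal E\Big(\frac{N\mathcal C^2}{\delta\chi^2}\Big).$$

The minimax MSE at a large cost $\mathcal C$ is therefore of order
$$\frac{\sigma^2\,\delta\,\chi^2}{\mu^2N\,\mathcal C^2}\quad\text{(first order)},\qquad\qquad
\Big(\frac{\delta\,\chi^2}{N\,\mathcal C^2}\Big)^{p/(p+1)}\quad\text{(zeroth order)}.$$
The optimal communication rate and the optimal query rate are attained together.

The quantity $\chi^{-2}$ acts as an effective degree. By the Cauchy–Schwarz inequality it equals $\Delta+1$ on every $\Delta$-regular graph, and $N$ on the star. In particular, a cycle and a cubic expander have the same tradeoff up to a constant, although their spectral gaps are very different.

Without drift, nodes could flood their records for $N$ slots after each power of two. The same analysis then gives MSE $\lesssim\mathcal E(Nk)$ at cost $O(\log k)$.

### B. Main Results: Independent Activation

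Let $\lambda$ be the edge connectivity of $G$.

**Theorem III.2.** Let Assumption 1 and either Assumption A or B hold. In parts 1 and 2, suppose that $k\zeta_k^2\to c\in(0,\infty)$, so that $\mathcal C_k\sim2\sqrt{ck}$.

1) If $c\lambda>\gamma$, the proposed algorithm has
$$\mathrm{MSE}_k=O(k^{-\gamma})=O(\mathcal C_k^{-2\gamma}).$$
If $c\lambda\le\gamma$, it has $\mathrm{MSE}_k\le k^{-c\lambda+o(1)}$. Both bounds are achievable with one real number per contact in each direction.

2) Every method has worst-case MSE at least $k^{-c\lambda+o(1)}$ at every node.

3) For any nonincreasing sequence $\zeta_k$ with $\mathcal C_k\to\infty$, every method has worst-case MSE at least $\mathcal C_k^{-2\gamma}/K$ for large $k$.

The threshold for order-optimal error is thus $\mathcal C_k\sim2\sqrt{\gamma k/\lambda}$, whereas [1] uses more than $k^{3/4}$ activations. The optimal exponent $2\gamma$ equals $2$ for gradients and $4/3$ for function values with Lipschitz Hessians.

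For the exact constant, give the edges independent exponential lengths of mean one. Let $\ell_{ij}$ be the resulting shortest-path distance, and define
$$\mathcal V_i(c)=\sum_{j=1}^N\operatorname{tr}\big(\mathbf H^{-1}\boldsymbol\Sigma_j(\mathbf x^*)\mathbf H^{-1}\big)\ \mathbb E\,e^{\ell_{ij}/c}.$$

**Theorem III.3.** Let Assumptions 1 and B hold, and let $k\zeta_k^2\to c\in(0,\infty]$.

1) If $c\lambda>1$ and each $\boldsymbol\Sigma_j(\cdot)$ is continuous at $\mathbf x^*$, the proposed algorithm satisfies
$$\limsup_k\ k\,\mathbb E\|\mathbf x_i(k)-\mathbf x^*\|^2\le\mathcal V_i(c)<\infty.$$

2) Suppose $\|\mathbf x^*\|<R$ and the noises are Gaussian with constant covariances $\boldsymbol\Sigma_j\succ0$. Let $\mathbf x^*(\boldsymbol\nu)$ be the solution for the tilted costs $f_j(\mathbf x)+\boldsymbol\nu_j^\top\mathbf x$. For every method and every $r>0$,
$$\liminf_k\ k\sup_{\|\boldsymbol\nu\|_\infty\le r}\mathbb E_{\boldsymbol\nu}\|\mathbf x_i(k)-\mathbf x^*(\boldsymbol\nu)\|^2\ge\mathcal V_i(c).$$
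The right side is infinite when $c\lambda\le1$.

At $c=\infty$, $\mathcal V_i$ is the centralized constant of [12]. So full asymptotic efficiency holds whenever $\sqrt k\,\zeta_k\to\infty$. For finite $c$, the factor $\mathbb Ee^{\ell_{ij}/c}$ is the exact price of the staleness of node $j$'s data. On a tree with $c>1$ it equals $(c/(c-1))^{\operatorname{dist}(i,j)}$.

## IV. Proof of the main results: Common estimates

The analysis of the algorithm uses only the following property of the stamps, for some $\theta^*\in(0,\infty]$.

**Property (F).** For each $\theta\in(0,\theta^*)$ there is a constant $K_\theta$ such that, for all $i,j,k$,
$$\mathbb E\,Y_{\tau_{ij}(k)}\le K_\theta\,(k+1)^{-\theta}\max_{0\le t\le k}(t+1)^\theta\,\mathbb EY_t.$$
Here $Y_0\ge0$ is a constant, and $Y_t\ge0$ is any variable determined by the run up to Step 2 of iteration $t$.

We first control the pilot and the Hessian estimates, and then the error. The section ends with the hard instances.

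**Lemma IV.1.** Assume (F). There is a deterministic sequence $\omega_t'\to0$ such that, for every $\theta<\theta^*$ and every $j$,
$$\mathbb P\big(\|\mathbf z_j(t-1)-\mathbf x^*\|>r_t\big)+\mathbb P\big(\|\widehat{\mathbf H}_j(t)-\mathbf H_j\|>\omega_t'\big)=O(t^{-\theta}).$$

*Proof.* Let $t'$ be the largest power of two not exceeding $t$, so that $t+1\le2t'$. In Step 1 of iteration $t'$, each group mean has conditional bias and standard deviation $O(t^{-1/16})$. By the Chebyshev and Hoeffding inequalities,
$$\text{all }d+1\text{ medians have error }O(t^{-1/16}),\ \text{ except with probability }O(e^{-t'^{1/4}/8}).\tag{4}$$

Define $\Delta_j(0)=2R$ and
$$\Delta_j(t)=\min\big\{2R,\ \|\mathbf a_j(t)-\mathbf x^*+\nabla f_j(\mathbf x^*)/L\|\big\}.$$
Since $\sum_j\nabla f_j(\mathbf x^*)=0$, equation (2) gives $\|\mathbf z_i(k)-\mathbf x^*\|\le\max_j\Delta_j(\tau_{ij}(k))$.

The map $\mathbf x\mapsto\mathbf x-\nabla f_j(\mathbf x)/L$ is Lipschitz with constant $\rho=1-\mu/L$. Hence
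$$\Delta_j(t)\le\rho\|\mathbf z_j(t'-1)-\mathbf x^*\|+\epsilon_j(t),$$
where $\epsilon_j(t)$ is the error of $\widehat{\mathbf g}(\mathbf z)/L$, truncated at $2R$. By (4), $\mathbb E\epsilon_j(t)^n=O(t^{-\theta})$ for any fixed $n\ge16\theta$.

Put $\bar\rho=(1+\rho)/2$. Then $(\rho u+v)^n\le\bar\rho^nu^n+K v^n$ for $u,v\ge0$, with $K$ depending on $n$. Let
$$\Phi_k=\max_{i,\ s\le k}(s+1)^\theta\,\mathbb E\|\mathbf z_i(s)-\mathbf x^*\|^n,$$
which is finite. Applying (F) to $\Delta_j^n$ gives
$$\Phi_k\le NK_\theta\big(2^\theta\bar\rho^{\,n}\Phi_k+K\big).$$
Choose $n$ so large that $NK_\theta2^\theta\bar\rho^n\le1/2$. Then $\Phi_k$ is bounded. By Markov's inequality, the first probability in the lemma is $O(t^{-\theta}\log^n(t+2))$. The logarithm can be dropped because $\theta<\theta^*$ is arbitrary.

If the bound in (4) holds and $\|\mathbf z_j(t'-1)-\mathbf x^*\|\le r_{t'}$, the difference-quotient matrix is within
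$$\omega_t'=\sqrt d\,\omega(r_{t'}+t'^{-1/32})+Kt^{-1/32}$$
of $\mathbf H_j$ in Frobenius norm. The projection does not increase this distance. ∎

Define $\boldsymbol\xi_j(0)=0$ and
$$\boldsymbol\xi_j(t)=\frac1t\sum_{s\le t}\big(\mathbf g_j(s)-\nabla f_j(\mathbf y_j(s))\big).$$
The conditionally centered parts of distinct samples are orthogonal. In the first order case, $\boldsymbol\xi_j(t)$ has no bias and has second moment at most $\sigma^2/t$. In the zeroth order case, its bias part has norm $\lesssim t^{-1}\sum_sh_s^p\lesssim(Nt)^{-\gamma/2}$. Its centered part has second moment $\lesssim t^{-2}\sum_sh_s^{-2}\le N(Nt)^{-\gamma}$. Since $\mathbf H\succeq N\mu\mathbf I$, in both cases
$$\|\boldsymbol\xi_j(t)\|_{L^2}=O(t^{-\gamma/2}),\qquad 
\mathbb E\Big\|\mathbf H^{-1}\sum_j\boldsymbol\xi_j(t)\Big\|^2\lesssim\mathcal E(Nt).\tag{5}$$

**Lemma IV.2.** Assume (F). If $0<\beta\le\gamma$ and $\beta<\theta^*$, then $\mathbb E\|\mathbf x_i(k)-\mathbf x^*\|^2=O(k^{-\beta})$. If $\gamma<\theta^*$, then for every $\epsilon>0$,
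$$\|\mathbf x_i(k)-\mathbf x^*\|_{L^2}\le(1+\epsilon)\Big\|\mathbf H^{-1}\sum_j\boldsymbol\xi_j(\tau_{ij}(k))\Big\|_{L^2}+o(k^{-\gamma/2}).\tag{6}$$

*Proof.* Put $\boldsymbol\varrho_j(0)=0$ and
$$\boldsymbol\varrho_j(t)=\frac1t\sum_{s\le t}\Big[\nabla f_j(\mathbf y_j(s))-\nabla f_j(\mathbf x^*)-\widehat{\mathbf H}_j(t)(\mathbf y_j(s)-\mathbf x^*)\Big].$$
Suppose no record is missing, and let $\widehat{\mathbf H}=\sum_j\widehat{\mathbf H}_j(\tau_{ij}(k))$. Then (2) and $\sum_j\nabla f_j(\mathbf x^*)=0$ give
$$\|\mathbf x_i(k)-\mathbf x^*\|\le\Big\|\widehat{\mathbf H}^{-1}\sum_j(\boldsymbol\xi_j+\boldsymbol\varrho_j)(\tau_{ij}(k))\Big\|.\tag{7}$$

The point $\mathbf y_j(s)$ lies on the segment between $\mathbf x_j(s-1)$ and $\mathbf z_j(s-1)$, so its norm is at most $R$. Each summand of $\boldsymbol\varrho_j(t)$ therefore has norm at most $2LR$.

If $\|\mathbf z_j(s-1)-\mathbf x^*\|\le r_s$, the ball in Step 2 contains $\mathbf x^*$, and so
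$$\|\mathbf y_j(s)-\mathbf x^*\|\le\min\{2r_s,\ \|\mathbf x_j(s-1)-\mathbf x^*\|\}.\tag{8}$$
Fix $\theta\in(\beta,\theta^*)$. By Lemma IV.1, outside an event of probability $O(s^{-\theta})$, the $s$-th summand has norm at most $(\omega(2r_s)+\omega_t')\|\mathbf x_j(s-1)-\mathbf x^*\|$.

Let $B_k=\max_{i,\,s\le k}(s+1)^{\beta/2}\|\mathbf x_i(s)-\mathbf x^*\|_{L^2}$. For $1\le t\le k$, Minkowski's inequality gives
$$\|\boldsymbol\varrho_j(t)\|_{L^2}\le\frac1t\sum_{s\le t}\Big[(\omega(2r_s)+\omega_t')B_ks^{-\beta/2}+Ks^{-\theta/2}\Big]\le\epsilon_t(1+B_k)(t+1)^{-\beta/2},\tag{9}$$
where $\epsilon_t\to0$ does not depend on $k$.

Let $Y_j(t)=\min\{2R,\|\boldsymbol\xi_j(t)+\boldsymbol\varrho_j(t)\|/(N\mu)\}$ for $t\ge1$, and $Y_j(0)=2R$. By (7), the error is at most $\sum_jY_j(\tau_{ij}(k))$. Choose $t_1$ such that $\sqrt{K_\beta}\,\epsilon_t/\mu\le1/2$ for $t\ge t_1$. Apply (F) to $Y_j^2$, using (5) and (9) for $t\ge t_1$ and the bound $2R$ for $t<t_1$. The result is $B_k\le K+B_k/2$, which proves the first claim.

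Now take $\beta=\gamma<\theta<\theta^*$. By (9), $\mathbb E\|\boldsymbol\varrho_j(t)\|^2=o(t^{-\gamma})$. Apply (F) with exponent $\gamma$ to the terms with $t\ge t_2$, and with exponent $\theta$ to the terms with $t<t_2$. Letting $k\to\infty$ and then $t_2\to\infty$ gives
$$\mathbb E\|\boldsymbol\varrho_j(\tau_{ij}(k))\|^2=o(k^{-\gamma}).$$

Finally, apply (F) to the indicator of the event that $t=0$ or $\|\widehat{\mathbf H}_j(t)-\mathbf H_j\|>\epsilon\mu$. Except with probability $O(k^{-\theta})$, no record is missing and $\|\widehat{\mathbf H}^{-1}\mathbf H\|\le1+\epsilon$. On the exceptional event the error is at most $2R$. So (7) implies (6). ∎

The lower bounds use the following standard two-point construction, in the spirit of [10].

**Lemma IV.3.** For all large $n$ there are costs $f^+,f^-$, a Gaussian noise law, and a number $\varepsilon_n$ with $\varepsilon_n^2\gtrsim\mathcal E(n)$, such that the following holds. Every assignment of $f^\pm$ to the nodes is admissible. Take two assignments that differ only by replacing $f^-$ with $f^+$ on a nonempty set $U$. Suppose an estimate depends on at most $n$ answers from nodes of $U$, and on any number of other answers. Then, averaged over the two assignments, its error is at least $\varepsilon_n|U|/N$ with probability at least $3/8$.

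*Proof.* In the first order case, take $f^\pm(\mathbf x)=\frac\mu2\|\mathbf x\mp\varepsilon_n\mathbf e_1\|^2$ with $\varepsilon_n=\sigma/(4\mu\sqrt n)$, and noise $\mathcal N(0,\sigma^2\mathbf e_1\mathbf e_1^\top)$.

In the zeroth order case, put $\bar\mu=(\mu+L)/2$ and $b=\min\{M,(L-\mu)/2\}$, and define $h$ by $h^{2p+2}=\sigma^2/(16b^2n)$. Take noise $\mathcal N(0,\sigma^2)$ and
$$f^\pm(\mathbf x)=\tfrac{\bar\mu}2\|\mathbf x\|^2\mp bh^{p+1}\sin(x_1/h).$$
These costs are admissible once $h\le\min\{1,R\}$, and their Hessians are $M$-Lipschitz. If the mean sign is $u\in[-1,1]$, the minimizer solves $\bar\mu x_1=ubh^p\cos(x_1/h)$. Thus $|x_1|\le h$ and $dx_1/du\ge bh^p/(2L)=:\varepsilon_n$.

In both cases the two minimizers are at least $2\varepsilon_n|U|/N$ apart. Each answer from $U$ contributes at most $1/(8n)$ to the Kullback–Leibler divergence, and other answers contribute nothing. By the chain rule and Pinsker's inequality, the total variation distance is at most $1/4$. The average testing error is therefore at least $3/8$. ∎

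## V. Proof of the main result: Drifting clocks

Write $\Gamma=N\chi$. A dual solution of (3) yields the wake-up schedule, and a primal solution yields the lower bound.

### A. Upper Bound

**Lemma V.1.** There are integers $b_j\ge0$ whose support is a connected dominating set and which satisfy
$$\sum_jb_j\le12\Gamma,\qquad\sum_i\frac1{b(\bar\Omega_i)}\le8\Gamma.$$

*Proof.* Program (3) satisfies Slater's condition. By Lagrange duality,
$$\Gamma=\min_{\phi\ge0}\Big\{\sum_j\phi_j+\sum_i\frac1{4\phi(\bar\Omega_i)}\Big\}.$$
Take an optimal $\phi$ and independent Poisson variables $b_j^0$ with means $\phi_j$. A Poisson variable $X$ of mean $y$ has $\mathbb E(1+X)^{-1}\le1/y$. So some realization satisfies
$$\sum_jb_j^0+\sum_i\frac1{1+b^0(\bar\Omega_i)}\le4\Gamma.$$

Give weight one to every node $i$ with $b^0(\bar\Omega_i)=0$. The total weight is still at most $4\Gamma$, and the support is dominating. Also $b(\bar\Omega_i)\ge(1+b^0(\bar\Omega_i))/2$, which gives the second bound.

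As long as the support is disconnected, two of its components are within distance three. Join them by giving weight one to at most two more nodes. Altogether this at most triples the total weight. ∎

Call the support the *backbone*, and fix a rooted spanning tree of it. For each power of two $t\ge t_0$, where $t_0$ is a large constant, put $W=\lceil3\delta t\rceil$ and run the following epoch. All times refer to a node's own iteration count.

* **Polling.** During iterations $t,\dots,t+7W$, backbone node $j$ wakes once every $P_j=\lceil\sqrt W/b_j\rceil$ iterations, with an independent uniform phase.
* **Upload.** At iteration $t+W$, every other node wakes. It stays awake until it meets a backbone neighbor, to which it hands its record with stamp $t$.
* **Tour.** At iteration $t+3W$, the root launches a token that walks twice around the tree. The holder stays awake until the next node polls. The first walk collects all records with stamp $t$, and the second distributes them.
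* **Download.** At iteration $t+5W$, every non-backbone node again stays awake until it meets a backbone neighbor, and it obtains all the records.

All nodes use the records with stamp $t$ in iterations $2t,\dots,4t-1$.

*Correctness.* We have $7W<t$ for large $t$. By (1), iteration $n\le2t$ of any node lies within slots $[n,n+W]$. Every backbone node is therefore in its polling period throughout slots $[t+W,t+7W]$.

The upload, tour and download begin in slots $[t+W,t+2W]$, $[t+3W,t+4W]$ and $[t+5W,t+6W]$, respectively. Any one wait lasts at most $2\sqrt W+O(1)$ slots, so each phase lasts $O(N\sqrt W)<W$ slots. Hence the phases occur in order and end before any node reaches iteration $2t$.

*Error.* The stamps are deterministic and common to all pairs $(i,j)$, and they exceed $n/4$ in every large iteration $n$. So (F) holds with $\theta^*=\infty$. After slot $k$, each node has completed at least $k/2$ iterations. Now (5) and (6) give $\mathrm{MSE}_k\lesssim\mathcal E(Nk)$.

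*Cost.* Polling takes at most $14\sqrt W\sum_jb_j+O(1)$ awake slots. The tour has at most $48\Gamma$ hops, each costing at most $2\sqrt W+O(1)$.

Consider a wait of a non-backbone node $i$. Its starting slot does not depend on the random phases. For its backbone neighbors $j$, the numbers $X_j$ of iterations until the next poll are therefore independent and uniform on $\{0,\dots,P_j-1\}$. For large $t$,
$$\mathbb E\min_jX_j\le\sum_{u\ge1}\exp\Big(-u\sum_jP_j^{-1}\Big)\le\Big(\sum_jP_j^{-1}\Big)^{-1}\le\frac{2\sqrt W}{b(\bar\Omega_i)}.$$
The wait costs at most $2\min_jX_j+O(1)$ slots.

By Lemma V.1, the epoch costs the whole network at most $328\,\Gamma\sqrt W+O(1)$ awake slots in expectation. Summing over powers of two $t\le k$ and dividing by $N$ gives $\mathcal C_k\lesssim\chi\sqrt{\delta k}$ for large $k$.

An epoch contains $O(N)$ transfers of $O(Nd^2)$ numbers. If a contact carries only one number, the two nodes stay awake until their transfer is complete. This adds $O(1)$ slots per epoch and changes none of the bounds. Part 1 of Theorem III.1 is proved. ∎

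### B. Lower Bound

A single random offset or a single random clock rate could be learned from early contacts. We therefore put independent uncertainty on every time scale.

Fix an integer $J\ge0$ and let $T=D4^J$. For $l=0,\dots,J$, split slots $1,\dots,T$ into consecutive *blocks of level $l$*, each of length $T4^{-l}$. For a block $I$ of level $l$, reserve the slots $Dn\in I$ for which $2^l$ is the largest power of two dividing $n$. Different blocks have disjoint reserved sets.

Independently for each node $o$ and block $I$, draw $U_{o,I}$ uniformly between zero and the number of reserved slots of $I$. Make the first $U_{o,I}$ of those slots stalls of $o$. All stalls are multiples of $D$, so the clocks are admissible. The number of possible values of $U_{o,I}$ is at least
$$\lfloor4^{J-l}2^{-l-1}\rfloor+1\ge\tfrac12\,4^J8^{-l}.\tag{10}$$

Let $A_j$ be the number of awake slots of node $j$ up to slot $k$.

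**Lemma V.2.** Run any method with these clocks, on an instance drawn independently of them. Suppose node $o$ has a contact in $(T,k]$ with probability at least $1/4$. Then for every $w\in[0,1]$,
$$\mathbb E\Big[A_o+w^2\sum_{j\in\Omega_o}A_j\Big]\ge\frac{w\,2^J}{3072}.$$

*Proof.* Assume $w>0$ and set $\eta=1/24$. The *charge* of a set of slots is the number of awake slots of $o$ in it, plus $w^2$ times the total number of awake slots of its neighbors in it.

Call a block $I$ of level $l$ *lucky* if all three of the following hold:

* $o$ has no contact in $I$;
* $o$ has a contact after $I$, no later than slot $k$;
* the charge from the start of $I$ through the first such contact is at most $\kappa_l:=\eta w2^J4^{-l}$.

*Lucky blocks are rare.* Fix the instance, the randomness of the method and of the oracles, and all clock variables except $U_{o,I}$. This determines the run before $I$. The first slot of $I$ is not a multiple of $D$, so a new iteration of $o$ starts there.

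Consider the modified run in which $o$ is disconnected from the start of $I$ onward. In that run, the indices of the awake *iterations* of $o$ do not depend on $U_{o,I}$. Neither do the awake *slots* of the other nodes. Counting from the start of $I$, list the first $\lfloor\kappa_l\rfloor$ awake iterations of $o$. List also the first $\lfloor\kappa_l/w^2\rfloor$ slots in which some neighbor is awake.

The true and modified runs make the same wake-up decisions up to and including the next contact of $o$. If $I$ is lucky, then $n_o(s)=n$ for a listed iteration $n$ and a listed slot $s$ after $I$. By (1), each such pair $(n,s)$ is compatible with at most one value of $U_{o,I}$. Hence (10) gives
$$\mathbb P(I\text{ is lucky})\le\frac{\kappa_l^2/w^2}{4^J8^{-l}/2}=2\eta^22^{-l}.$$

The expected total length of the lucky blocks, over all levels, is at most $4\eta^2T$. So this length exceeds $T/16$ with probability at most $1/9$. With probability at least $1/4-1/9\ge1/8$, it is at most $T/16$ and $o$ has a contact in $(T,k]$. We work on that event.

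*Other gaps between contacts are expensive.* Let $s_1<\dots<s_r$ be the contact slots of $o$, up to and including the first one after $T$, and let $s_0=0$. Give the gap $(s_{g-1},s_g]$ the size $u_g=\min\{s_g,T\}-s_{g-1}$. The sizes sum to $T$.

If $u_g\ge2D$, take the largest block length $B$ with $2B\le u_g$. Then $B>u_g/8$. The gap has at least $2B-1$ consecutive contact-free slots within $[1,T]$, so it contains a contact-free block of length $B$. Unless that block is lucky, the charge of the gap is at least
$$\eta w2^J\,\frac{u_g}{8T}.\tag{11}$$
If $u_g<2D$, then (11) is at most one. The charge is at least one, because $o$ is awake in slot $s_g$.

The gaps whose chosen block is lucky have total size at most $8\cdot T/16=T/2$. Summing (11) over the other gaps gives a charge of at least $\eta w2^J/16$. Multiplying by the probability $1/8$ proves the lemma. ∎

*Proof of Theorem III.1, part 2.* Let $J$ be the least integer with $\chi2^J>6144\,\mathcal C$, and put $n=Nq(T)$. For large $\mathcal C$, Lemma IV.3 applies to this $n$, and
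$$n\le2mNT\lesssim\frac{N\mathcal C^2}{\delta\chi^2}.$$
Split $V$ into two sets, each of size at least $N/3$. Give each set the cost $f^+$ or $f^-$ according to an independent fair sign, and use the random clocks above. Put $\varepsilon=\varepsilon_n/3$. Suppose, for a contradiction, that $\mathrm{MSE}_k\le\varepsilon^2/8$ for all signs and clocks.

Fix a node $o$, and let $U$ be the set that does not contain it. If $o$ were disconnected after slot $T$, its estimate would depend on at most $n$ answers from $U$. By Lemma IV.3, its error would be at least $\varepsilon$ with probability at least $3/8$.

In the true run, that probability is at most $1/8$ by Markov's inequality. The two estimates coincide unless $o$ has a contact in $(T,k]$. Such a contact therefore has probability at least $1/4$, for every node $o$.

Let $w$ be optimal in (3). Its entries lie in $[0,1]$. Apply Lemma V.2 to each $o$ with weight $w_o$, and sum:
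$$\frac{2^JN\chi}{3072}\le\sum_j\Big(1+\sum_{o\in\Omega_j}w_o^2\Big)\mathbb EA_j\le2N\mathcal C.$$
This contradicts the choice of $J$. So for some signs and clocks,
$$\mathrm{MSE}_k>\varepsilon^2/8\gtrsim\mathcal E(n)\gtrsim\mathcal E\Big(\frac{N\mathcal C^2}{\delta\chi^2}\Big).\qquad∎$$

## VI. Proof of the main results: Independent activation

Let $E_t$ be the set of links with a contact in iteration $t$. Fix $i$ and $k$, and explore backward in time:
$$S_{k+1}=\{i\},\qquad S_t=S_{t+1}\cup\{j:\ \{j,l\}\in E_t\text{ for some }l\in S_{t+1}\}.$$
For the proposed algorithm, $\tau_{ij}(k)$ is the largest $t\in[1,k]$ with $j\in S_t$, or zero if there is none.

The same quantity limits every method. Given the activations and the method's randomness, node $i$'s estimate depends only on the first $q(\tau_{ij}(k))$ answers of each node $j$. Later answers have no chain of contacts leading to $i$.

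**Lemma VI.1.** Let $k\zeta_k^2\to c\in(0,\infty]$. For every $\theta<c\lambda$,
$$\mathbb P(\tau_{ij}(k)<t)\le K(t/k)^\theta,\qquad1\le t\le k.\tag{12}$$
Property (F) holds with $\theta^*=c\lambda$. Moreover, $\tau_{ij}(k)/k$ converges in law to $e^{-\ell_{ij}/c}$.

*Proof.* For each nonempty proper subset of $V$, fix $\lambda$ of its boundary links. Call step $s$ a *success* if $S_{s+1}\ne V$ and one of the links fixed for $S_{s+1}$ is in $E_s$.

Two distinct links have at least three endpoints. So, given the earlier steps of the exploration and $S_{s+1}\neq V$, a success has probability at least
$$\pi_s=\max\{\zeta_s^2,\ \lambda\zeta_s^2-\lambda^2\zeta_s^3\},\qquad\text{and}\quad s\pi_s\to c\lambda.$$
If $S_t\ne V$, there are fewer than $N$ successes in $[t,k]$. Markov's inequality applied to $z^{\#\text{successes}}$, for $z\in(0,1)$, gives
$$\mathbb P(S_t\ne V)\le z^{-N}\exp\Big(-(1-z)\sum_{s=t}^k\pi_s\Big).\tag{13}$$
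Taking $z$ small proves (12).

For $t\ge1$, the event $\{\tau_{ij}(k)=t\}$ depends only on $E_t,\dots,E_k$. It is independent of the run up to Step 2 of iteration $t$. Thus
$$\mathbb EY_{\tau_{ij}(k)}=\sum_t\mathbb P(\tau_{ij}(k)=t)\,\mathbb EY_t.\tag{14}$$
Using (12) with a slightly larger exponent gives $\mathbb E(\tau_{ij}(k)+1)^{-\theta}=O(k^{-\theta})$. This proves (F).

If $c=\infty$, then (13) shows that $\tau_{ij}(k)/k\to1$ in probability. Let $c<\infty$ and fix $u>0$. For $ke^{-u}\le t\le k$, the sets $E_t$ are independent, with
$$\mathbb P(E_t=\{e\})=\frac{c+o(1)}t,\qquad\mathbb P(|E_t|\ge2)=O(k^{-3/2}).$$
On the time scale $\log(k/t)\in[0,u]$, the contact times of the links therefore converge to independent Poisson processes of rate $c$. In the limit, the explored set grows across each boundary link at rate $c$. By memorylessness, the time at which it reaches $j$ has the law of $\ell_{ij}/c$. ∎

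*Proof of Theorem III.2.* The rates in part 1 follow from Lemmas VI.1 and IV.2.

For messages of one number, suppose a table consists of $B$ numbers. Each link groups its contacts into consecutive sessions of length $B$. During a session, the endpoints exchange the tables they held at its start. It suffices to verify (F) for the resulting stamps.

Let $\varphi\in\mathbb Z_B^E$ be a candidate for the numbers of contacts on the links up to iteration $k$, modulo $B$. Counting backward from $k$, it determines the sessions, and hence a stamp $\tau^\varphi_{ij}(k)$. The event $\{\tau^\varphi_{ij}(k)=t\}$ depends only on $E_t,\dots,E_k$.

Any $2B$ consecutive contacts on a link contain a full session. The explored set therefore grows at least once every $2B\lambda$ successes. So (13) holds with $2B\lambda N$ in place of $N$, and each $\tau^\varphi$ satisfies (F). The true stamp is one of these finitely many candidates, so $Y_\tau\le\sum_\varphi Y_{\tau^\varphi}$. Hence it satisfies (F) too.

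For parts 2 and 3, fix a minimum cut and a node $j$ on the side not containing $i$. Let $Q_t$ be the probability that no link of the cut has a contact in $(t,k]$. On that event, node $i$ uses at most $q(t)$ answers of $j$. For large $t$, Lemma IV.3 with $U=\{j\}$ shows that the worst-case MSE is at least
$$\tfrac38\,Q_t\,\varepsilon_{q(t)}^2/N^2\ \ge\ Q_t\,t^{-\gamma}/K.$$

For part 2, hold $t$ fixed and large. Then $Q_t\ge\prod_{s=t+1}^k(1-\lambda\zeta_s^2)=k^{-c\lambda+o(1)}$.

For part 3, take $t=\lceil2\lambda\mathcal C_k^2\rceil$. Monotonicity gives $\zeta_s\le\mathcal C_k/t$ for $t<s\le k$. Hence
$$1-Q_t\le\lambda\sum_{t<s\le k}\zeta_s^2\le\lambda\mathcal C_k^2/t\le\tfrac12.\qquad∎$$

*Proof of Theorem III.3.* For part 1, put $v_j(t)=t\,\mathbb E\|\mathbf H^{-1}\boldsymbol\xi_j(t)\|^2$. By orthogonality,
$$v_j(t)=\frac1t\sum_{s\le t}\mathbb E\operatorname{tr}\big(\mathbf H^{-1}\boldsymbol\Sigma_j(\mathbf y_j(s))\mathbf H^{-1}\big).$$
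By (8) and Lemma IV.1, $\mathbf y_j(s)\to\mathbf x^*$ in probability. So $v_j(t)$ is bounded and tends to $\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma_j(\mathbf x^*)\mathbf H^{-1})$.

Given all the activations, the noises of different nodes remain orthogonal. Together with (14), this gives
$$k\,\mathbb E\Big\|\mathbf H^{-1}\sum_j\boldsymbol\xi_j(\tau_{ij}(k))\Big\|^2=\sum_j\mathbb E\Big[\frac k{\tau_{ij}(k)}\,v_j(\tau_{ij}(k));\ \tau_{ij}(k)\ge1\Big].$$
Since $c\lambda>1$, the integrands are uniformly integrable by (12). By Lemma VI.1, the right side tends to $\mathcal V_i(c)<\infty$. Now apply (6) and let $\epsilon\to0$.

For part 2 we use the van Trees inequality [18] in the following form. Let the coordinates of $\boldsymbol\nu$ be independent, with density $r^{-1}\cos^2(\pi u/2r)$ on $[-r,r]$. In a Gaussian location model with Fisher information matrix $\mathcal I$, every estimator $\widehat\psi$ of a continuously differentiable scalar $\psi(\boldsymbol\nu)$ satisfies
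$$\mathbb E(\widehat\psi-\psi)^2\ge(\mathbb E\nabla\psi)^\top(\mathcal I+\pi^2r^{-2}\mathbf I)^{-1}\,\mathbb E\nabla\psi.$$

Condition on the activations and on the method's randomness. Subtracting the untilted gradients from the answers shows that $\mathbf x_i(k)$ is a function of $q(\tau_{ij}(k))$ independent $\mathcal N(\boldsymbol\nu_j,\boldsymbol\Sigma_j)$ observations for each $j$.

The implicit function theorem gives $\partial\mathbf x^*/\partial\boldsymbol\nu_j=-(\sum_l\nabla^2f_l(\mathbf x^*(\boldsymbol\nu)))^{-1}$. Denote its prior mean by $-\mathbf A_r$. Then $\mathbf A_r\succ0$, and $\mathbf A_r\to\mathbf H^{-1}$ as $r\to0$. Summing the inequality over the coordinates of $\mathbf x^*$, the conditional Bayes risk is at least
$$\sum_j\operatorname{tr}\Big[\mathbf A_r\big(q(\tau_{ij}(k))\,\boldsymbol\Sigma_j^{-1}+\pi^2r^{-2}\mathbf I\big)^{-1}\mathbf A_r\Big].$$
Multiply by $k$ and recall that $q(t)\sim t$. By Lemma VI.1 and Fatou's lemma, the limit inferior in the theorem is at least
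$$\sum_j\operatorname{tr}(\mathbf A_r\boldsymbol\Sigma_j\mathbf A_r)\,\mathbb Ee^{\ell_{ij}/c}.$$
The supremum in the theorem is nondecreasing in $r$, so we may let $r\to0$ in this bound.

Finally, if a minimum cut separates $i$ from $j$, then $\ell_{ij}$ is at least the shortest of its $\lambda$ edges. That length is exponential with rate $\lambda$. Hence $\mathbb Ee^{\ell_{ij}/c}=\infty$ when $c\lambda\le1$. ∎

## VII. Conclusion

When sleeping nodes have drifting clocks, keeping the centralized error rate for $k$ iterations costs $\Theta(\chi\sqrt{\delta k})$ activations per node. This holds on every connected graph and for both oracles. For independent activation, the optimal MSE-communication exponents are $2$ and $2p/(p+1)$, edge connectivity sets the threshold, and first-passage percolation gives the exact first order constant.

The results are asymptotic, and the time at which the upper bounds take effect depends on the graph, the dimension and the conditioning. Compared with [1], the algorithm needs a bound on $\|\mathbf x^*\|$, fresh oracle randomness, and $O(Nd^2)$ memory per node. The schedule for drifting clocks also uses knowledge of the graph. At the critical value $c\lambda=p/(p+1)$, the zeroth order rate is determined only up to a factor $k^{o(1)}$.
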